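# A Short Proof of the Disagreement Coefficient Bound for Realizable PAC Learning

Claude

*Autonomous unpublished manuscript*

## 1 Definitions

Let $\mathbb C$ be a class of measurable binary classifiers on $\mathcal X$, of VC dimension $d<\infty$. Fix a distribution $\mathcal D$ on $\mathcal X$ and a target $f\in\mathbb C$, and write $er(h)=\mathbb P(h(X)\ne f(X))$ for $X\sim\mathcal D$. Given independent draws $x_1,\dots,x_n$ from $\mathcal D$, the set of consistent classifiers is

$$V_n=\{h\in\mathbb C: h(x_i)=f(x_i)\text{ for all }i\le n\}.$$

For $n\ge d\ge1$, the classical guarantee (Vapnik, 1982; Blumer et al., 1989) is that, with probability at least $1-\delta$, all of $V_n$ has error at most

$$\frac4n\left(d\ln\frac{2en}{d}+\ln\frac4\delta\right).\tag{1}$$

Hanneke (2009) showed that the ratio $n/d$ inside the logarithm can be replaced by the following quantity, which is often much smaller.

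**Definition 1** (Hanneke, 2007, 2009). Let $B(f,r)=\{h\in\mathbb C: er(h)\le r\}$, and let $DIS(V)$ be the set of points on which some two members of $V$ differ. The *disagreement coefficient* of $f$ is¹

$$\theta_f=\sup_{r>r_n}\frac{\mathbb P(DIS(B(f,r)))}{r},$$

where $r_n=(d+\ln(1/\delta))/n$. The choice $r_n=0$ is also allowed.

The main theorem of Hanneke (2009) states that, with probability at least $1-\delta$, every $h\in V_n$ satisfies

$$er(h)\le\frac{24}{n}\left(d\ln(880\,\theta_f)+\ln\frac{12}{\delta}\right).\tag{2}$$

A bound of this order also follows from the empirical process results of Giné and Koltchinskii (2006), and Hanneke (2016) gives further refinements. The most elementary earlier proof that we know is the 2009 one. It is an induction on $n$. Each step conditions on a disagreement region, applies a Chernoff bound and then (1), and closes the resulting recursion by a case analysis.

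We give a direct proof, with smaller constants, that uses neither (1) nor any concentration inequality. It bounds one expectation for each radius $r$ and then integrates over $r$. The only outside result it needs is the following counting lemma.

**Sauer's lemma** (Sauer, 1972; Shelah, 1972). *A class of VC dimension at most $d$ labels any $m$ points in at most $\sum_{j=0}^d\binom mj$ ways.*

¹ Probabilities of disagreement regions are outer probabilities. As is usual in double-sample arguments, including the one behind (1), we assume that the suprema over classifiers appearing below are measurable. This is automatic for countable $\mathbb C$; see Blumer et al. (1989) for a discussion of such conditions.

## 2 The Bound for All Consistent Classifiers

**Theorem 1.** *In the setting of Section 1, let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in V_n$ satisfies*

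$$er(h)\le\frac3n\left(d\ln(1+6\theta_f)+\ln\frac1\delta\right).\tag{3}$$

*Proof.* Write $\theta=\theta_f$, which we may assume finite. Let $\varepsilon$ be the right side of (3), and let $R=\sup_{h\in V_n}er(h)$. We must show that $\mathbb P(R>\varepsilon)\le\delta$. Suppose first that $\theta\ge1$, so that $\varepsilon\ge r_n$.

Draw a second, independent sample $x_1',\dots,x_n'$, and set

$$v_i(h)=\mathbf 1[h(x_i')\ne f(x_i')]-\mathbf 1[h(x_i)\ne f(x_i)],\qquad W_h=\prod_{i=1}^n\bigl(1+v_i(h)\bigr)\ge0 .$$

Fix $r>r_n$. Let $M$ count how many of the $2n$ points fall in a fixed measurable set that contains $DIS(B(f,r))$ and has probability at most $\theta r$. We claim that

$$\mathbb E\bigl[(1+R)^n\,\mathbf 1[R\le r]\bigr]\;\le\;\mathbb E\max_{h\in B(f,r)}W_h\;\le\;\mathbb E\sum_{j=0}^d\binom Mj\;\le\;\sum_{j=0}^d\frac{(2n\theta r)^j}{j!}.\tag{4}$$

For the first inequality, condition on $x_1,\dots,x_n$. If $h\in V_n$, the factors of $W_h$ are independent with mean $1+er(h)$, so $W_h$ has conditional mean $(1+er(h))^n$. If $R\le r$, every such $h$ belongs to $B(f,r)$, so the conditional mean of the maximum is at least $(1+R)^n$.

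For the second, note that exchanging $x_i$ with $x_i'$ negates $v_i$ and preserves the distribution of the $2n$ points. We may therefore replace $W_h$ by $\prod_i(1+\sigma_iv_i(h))$, where the $\sigma_i$ are independent uniform signs. Now condition on the $2n$ points. The classifiers in $B(f,r)$ agree on all but at most $M$ of them, so by Sauer's lemma they give at most $\sum_{j\le d}\binom Mj$ distinct vectors $v(h)$. The product for each vector is nonnegative and has mean exactly $1$ over the signs. Bounding the maximum by the sum over distinct vectors gives the inequality.

The third holds because $\mathbb E\binom Mj\le\binom{2n}{j}(\theta r)^j$. This proves (4).

Now put $s=n/3$, multiply both ends of (4) by $se^{-sr}$, and integrate over $r>\varepsilon$. Since $\int_0^\infty se^{-sr}r^j\,dr=j!/s^j$, the factorials cancel, and we obtain

$$\mathbb E\bigl[(1+R)^n e^{-s\max(R,\varepsilon)}\bigr]\le\sum_{j=0}^d(6\theta)^j\le(1+6\theta)^d .$$

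We have $1+u\ge e^{2u/3}$ on $[0,1]$, by convexity and $e^{2/3}<2$. So when $R>\varepsilon$, the quantity inside the expectation is at least $e^{nR/3}\ge e^{n\varepsilon/3}$. Hence

$$\mathbb P(R>\varepsilon)\le(1+6\theta)^d\,e^{-n\varepsilon/3}=\delta .$$

In the remaining case $\theta<1$, the bound holds deterministically. For any $h\in\mathbb C$ and $r>\max(er(h),r_n)$, the errors of $h$ lie in $DIS(B(f,r))$, so $er(h)\le\theta r$. Thus $er(h)\le\theta\max(er(h),r_n)$, which forces $er(h)\le\theta r_n$. This is at most $\varepsilon$, because $\theta\le\ln(1+6\theta)$ on $[0,1]$. ∎

Theorem 1 implies (2) whenever $\theta_f\ge1/879$. Indeed, in that case $880\theta_f\ge1+\theta_f$, and so

$$24\ln(880\theta_f)\ge3\ln\bigl((1+\theta_f)^8\bigr)\ge3\ln(1+6\theta_f).$$

This covers the standard convention of replacing $\theta_f$ by $\max(\theta_f,1)$, as in Zhivotovskiy and Hanneke (2018). It also covers every problem in which some classifier has error above $r_n$, since then $\theta_f\ge1$.

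Some lower bound on $\theta_f$ has to be read into (2), which is false as printed for very small coefficients. Fix $t\in(0,1/880)$ and take $0<r_n<1$. Let $\mathbb C$ consist of all modifications of $f$ on $d$ points of total probability $tr_n$. Then $\theta_f=t$, and the right side of (2) is negative for large $d$. The form (3) needs no such restriction.

For the nonzero choice of $r_n$ and $n\ge d\ge1$, we have $\theta_f\le n/d$ and $(1+6n/d)^3\le(2en/d)^4$, so Theorem 1 also recovers (1). The application in Hanneke (2009) follows with explicit constants.

**Corollary 1.** *Let $\mathbb C$ be the homogeneous linear separators in $\mathbb R^d$, and let $\mathcal D$ be uniform on the unit sphere. With probability at least $1-\delta$, every $h\in V_n$ satisfies*

$$er(h)\le\frac3n\left(d\ln\bigl(1+6\pi\sqrt d\bigr)+\ln\frac1\delta\right).$$

*Proof.* Substitute into (3) the estimate $\theta_f\le\pi\sqrt d$ of Hanneke (2007). ∎

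Several ingredients of the proof of Theorem 1 come from earlier work. The second sample and the exchange of points go back to Vapnik and Chervonenkis (1971), and restricting attention to a disagreement region is the central idea of Hanneke (2009). The closest relatives of (4) that we know are the exponential inequalities on a double sample of Catoni (2004) and the shifted symmetrization of Zhivotovskiy and Hanneke (2018). Nonnegative products of mean one are the basic tool of testing by betting (Waudby-Smith and Ramdas, 2024).

Catoni (2004) also integrates against an exponential weight, over an inverse temperature, and weights that decay exponentially in the error underlie the localization of Catoni (2007). Our integral does the work usually done by splitting the class into dyadic shells, as Kupavskii and Zhivotovskiy do when constructing $\varepsilon$-nets. What we have not found elsewhere is the use of $W_h$, whose two conditional means are both exact, together with an integral over the radius that turns Sauer's bound into a geometric sum.

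## 3 Bounds for Specific Algorithms

Hanneke (2009) observes that an algorithm confined to a subclass of $\mathbb C$ should be charged only for disagreement within that subclass. Theorem 1 gives this directly.

**Corollary 2.** *Let $\mathbb C_f\subseteq\mathbb C$ contain $f$, be fixed independently of the sample, and satisfy the measurability convention of Section 1. Let $d'$ and $\theta'$ be the VC dimension and disagreement coefficient computed in $\mathbb C_f$. If an algorithm returns $\hat h\in V_n\cap\mathbb C_f$ with probability at least $1-\delta'$, then with probability at least $1-\delta-\delta'$,*

$$er(\hat h)\le\frac3n\left(d'\ln(1+6\theta')+\ln\frac1\delta\right).$$

*Proof.* Apply Theorem 1 to $\mathbb C_f$ and take a union bound. ∎

For example, the Closure algorithm for axis-aligned rectangles never leaves the subclass of rectangles contained in the target. Hanneke (2009) notes that $\theta'\le d$ for this subclass, so the error is at most $\frac3n\bigl(d\ln(1+6d)+\ln\frac1\delta\bigr)$ with probability at least $1-\delta$. Arguments specific to Closure remove the $\ln d$ factor (Darnstädt, 2015); Corollary 2 does not.
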